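# A Square-Root Barrier for Lyapunov Storage Control with a Ramp-Limited Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov optimization controls energy storage without system statistics, at an excess cost inversely proportional to the storage capacity $S$. For a grid whose generator has ramping coefficient $r$, Sun, Dong, and Liang proved a gap of $O(1-r)+O(1/S)$, which does not vanish as the storage grows. We determine the best order in $S$ that can hold uniformly in $r$ in their model, which has i.i.d. inputs, convex costs, lossless storage, and one generator. Suppose the storage follows a monotone bid curve fixed independently of the input distribution, as it does under Lyapunov control. We construct a two-state input that forces a gap of $\Omega(S^{-1/2})$ at $r\approx S^{-1/4}$ under every causal dispatch of the generator. This order is attainable: replacing only the generator r, by one that needs no statistics but is not computationally efficient, gives a gap of $O(S^{-1/2})$ for all $r$. Finally, we show that the barrier is caused by the storage rule. An optimal policy with capacity $S$ comes within $O(1/S)$ of the cost with unlimited storage, with a constant independent of $r$, and this order is also tight.

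## I. Introduction

A grid with renewable generation is balanced by resources with different limitations. Storage responds quickly but holds little energy, whereas a conventional generator (CG) can run indefinitely but changes its output slowly. Both limitations couple decisions over time.

Sun, Dong, and Liang [1] proposed a Lyapunov-based real-time algorithm for such a grid. For i.i.d. system states, they bounded its gap to the optimal cost by

$$
(1-r)\,g_{\max}\max\{p_{b,\max},C'_{\max}\}+B/V. \tag{1}
$$

Here $r$ is the ramping coefficient, and the control parameter $V$ can grow in proportion to the storage capacity $S$. The first term is attributed to the CG and the second to the storage. One might therefore expect a better CG rule to remove the first term and leave $O(1/V)$. In this paper, we show that this is impossible, and that the correct order is $V^{-1/2}$.

**Table I. Comparison with the existing guarantee (worst case over $r$ and the inputs)**

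| | Storage rule | CG rule | Benchmark | Gap |
|---|---|---|---|---|
| [1], Proposition 1.1 | Lyapunov | myopic | optimum | $\Theta(1)$ |
| Theorem 1 | any fixed bid curve | any causal rule | optimum | $\Omega(S^{-1/2})$ |
| Theorem 3 | Lyapunov | learned online | unlimited storage | $O(S^{-1/2})$ |
| Theorem 2, Proposition 1.2 | optimal | optimal | unlimited storage | $\Theta(1/S)$ |

Without a ramp-limited generator, Lyapunov optimization [2] gives $O(1/S)$ guarantees for lossless batteries [3] and storage networks [4]. The authors of [5], like those of [1], drop the ramping constraint in the design and restore it in the per-slot problem. Other works study the value of storage beside fast generation [6], blackouts under ramp-limited supply [7], and dispatch with ramping constraints [8]. Recent lower bounds for storage control [9], [10] concern regret over a finite horizon. The closest work remains [1]. We know of no earlier bound for this model that vanishes with the capacity uniformly in $r$.

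The difficulty is that a slow CG creates memory from independent inputs. Its optimal output can perform a random walk that needs about $r^{-2}$ slots to cross its range, and the storage flow inherits this correlation time. We make three contributions.

- We prove that every fixed monotone bid curve can lose $\Omega(1/(r^2S+r^{-2}))$ against unlimited storage, for $1/r$ a sufficiently large integer. This holds even if the CG knows the input distribution.
- We prove that finite capacity itself costs only $O(1/S)$, with no dependence on $r$ or on any mixing time.
- We keep the storage and load rules of [1] and give a statistics-free CG rule with gap $O(V^{-1/2})$. This matches the lower bound in the worst case over $r$.

The proofs use several known ideas: occupation measures [11], sample-path drift analysis [2], and Auerbach bases [13]. The resampling step in Theorem 2 is modeled on diffuse reflection in stochastic billiards [12].

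Section II states the model. Sections III and IV give the lower and upper bounds, and Section V concludes. Proofs are in the appendices.

## II. System Model and Problem Statement

### A. System Model

We use the model of [1]. The system state $q_t=(\mathbf a_t,l_{b,t},l_{f,t},p_{b,t},p_{s,t})$ lists the renewable generation, the base and flexible loads, and the buying and selling prices. The states are i.i.d. with law $\mu$. Their entries are nonnegative and lie in known bounded ranges, with $l_{f,t}>0$ and $p_{s,t}<p_{b,t}$. We call everything except $\mu$ the *system data*.

*1) Loads:* The unsatisfied portion $u_t\in[0,1]$ of the flexible loads must obey

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[u_t]\le\alpha. \tag{2}
$$

*2) Storage:* Each of $N\ge1$ units charges from its own renewable generator. Its charging amount satisfies $x_{i,\min}\le x_{i,t}\le\min\{a_{i,t},x_{i,\max}\}$, where $x_{i,\min}<0<x_{i,\max}$. Its energy state obeys

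$$
s_{i,t+1}=s_{i,t}+x_{i,t}\in[s_{i,\min},s_{i,\max}]. \tag{3}
$$

*3) CG:* For a given $r\in(0,1]$, the output satisfies

$$
0\le g_t\le g_{\max},\qquad |g_t-g_{t-1}|\le\rho\triangleq rg_{\max}. \tag{4}
$$

*4) External markets:* The markets settle the shortfall $\delta=l_b+(1-u)l_f+\sum_i(x_i-a_i)-g$.

Write $y=(y_0,\dots,y_N)=(u,x_1,\dots,x_N)$, and let $\mathcal Y(q)$ be the box defined by the above per-slot limits on $u$ and the $x_i$. The cost of a slot is $w_t=f(g_t,y_t,q_t)$, where

$$
f(g,y,q)=C(g)+\sum_{i=1}^N D_i(x_i)+\max\{p_b\delta,p_s\delta\}.
$$

The functions $C$ and $D_i$ are convex and continuously differentiable. Thus $f$ is convex in $(g,y)$. It is $\Lambda$-Lipschitz in $g$ and $P_i$-Lipschitz in $y_i$, with

$$
\Lambda=\max|C'-p|,\qquad P_0=p_{b,\max}l_{f,\max},\qquad P_i=\max|D_i'+p|,
$$

where $p$ ranges over $[p_{s,\min},p_{b,\max}]$. We also set $X_0=1$, $X_i=\max\{|x_{i,\min}|,x_{i,\max}\}$, and $L=\lceil1/r\rceil$.

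### B. Problem Statement

Policies are causal, observe $q_t$ before acting in slot $t$, and may be randomized. The cost of a policy is $\limsup_T\frac1T\sum_{t<T}\mathbb E[w_t]$.

**P1:** Minimize the cost subject to $y_t\in\mathcal Y(q_t)$ and (2)–(4).

**P2:** Solve P1 with (3) replaced by $\lim_T\frac1T\sum_{t<T}\mathbb E[x_{i,t}]=0$ for all $i$.

Denote the optimal values by $w^{\rm opt}(r)$ and $w^\infty(r)$. Problem P2 describes unlimited storage, and $w^\infty(r)\le w^{\rm opt}(r)$. Unlike the relaxation in [1], it keeps the ramping constraint.

Algorithm 1 of [1] maintains a queue $J_{t+1}=\max\{J_t-\alpha,0\}+u_t$ with $J_0=0$. In each slot it solves

$$
\textbf{P3:}\quad\min_{g,\;y\in\mathcal Y(q_t)}\ Vf(g,y,q_t)+J_tu+\sum_{i=1}^N(s_{i,t}-\beta_i)x_i\quad\text{s.t. (4)}.
$$

Its parameters are $\beta_i=V(p_{b,\max}+D'_{i,\max})-x_{i,\min}+s_{i,\min}$ and

$$
0<V\le V_{\max}=\min_i\frac{s_{i,\max}-s_{i,\min}+x_{i,\min}-x_{i,\max}}{p_{b,\max}-p_{s,\min}+D'_{i,\max}-D'_{i,\min}}.
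$$

The constant in (1) is $B=\frac12(1+\alpha^2)+\frac12\sum_{i=1}^NX_i^2$.

## III. Lower Bound for Fixed Bid Curves

### A. Description of the Test System

All lower bounds use the following system data.

- There is one storage unit, with $D_1=0$, $x_{\max}=-x_{\min}=2$, and energy range $[0,S]$, where $S\ge16$.
- The CG has $C(g)=3g$ and $g_{\max}=2$.
- We have $\alpha=1$, $l_f=1$, $l_b\in[2,4]$, $a\in[0,2]$, and prices in $[0,6]$.

Thus $V_{\max}=(S-4)/6$.

A *bid curve* is a nonincreasing function $b:[0,S]\to\mathbb R$. A policy *follows* $b$ if it charges as much as feasible whenever $b(s_t)>p_{b,t}$, and discharges as much as feasible whenever $b(s_t)<p_{s,t}$. All its other decisions are unrestricted.

Problem P3 follows $b(s)=(\beta-s)/V$, and still does so if $g_t$ is imposed by another rule. Using the derivative of any other convex function of $s$ in place of $s-\beta$, with (3) enforced, only changes the curve.

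### B. Performance Analysis

Two elementary examples give the reference points.

**Proposition 1.** In the test system, for every $r$ and $S$:

1. there is a law $\mu$ under which Algorithm 1 costs at least $w^{\rm opt}(r)+4/3-9r$ for every $V\le V_{\max}$;
2. there is a law $\mu$ under which $w^{\rm opt}(r)-w^\infty(r)\ge4/(S+4)$.

*Proof:* See Appendix A.

The CG rule of [1] must therefore be changed if the gap is to vanish. Our first theorem limits what any such change can achieve.

**Theorem 1.** Consider the test system with $r=1/k$ for an integer $k\ge16$. For every bid curve $b$, there is a two-point law $\mu$ under which every feasible policy that follows $b$ has cost

$$
w\ \ge\ w^\infty(r)+\frac{2^{-16}}{r^2S+r^{-2}}\ \ge\ w^{\rm opt}(r)+\frac{2^{-16}}{r^2S+r^{-2}}-\frac{10^4}{S}.
$$

In particular, $w-w^{\rm opt}(r)=\Omega(S^{-1/2})$ as $S\to\infty$ with $k=\lceil S^{1/4}\rceil$.

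*Proof:* See Appendix B.

**Remarks:**

- The curve may depend on all the system data, including $r$ and $S$. The rest of the policy may depend on $\mu$ and on the whole past.
- For fixed $r$ and $S\ge r^{-4}$, the loss against unlimited storage is $\Omega(1/(r^2S))$. By (1), the gap at $r=1$ is $O(1/S)$.
- In the example, storage profitably absorbs the slow random walk of the CG only while its bid lies in a price window of width about $r^2$. A fixed curve assigns only about $r^2S$ of the capacity to some such window.

## IV. Upper Bounds for Every Ramping Coefficient

We now return to the general model of Section II.

### A. Cost of Finite Capacity

Define two constants that do not depend on $r$, $\mu$, or the capacities:

$$
K=(8N+28)\Lambda g_{\max}+5\sum_{i=0}^NP_iX_i,\qquad K'=8(N+1)\sum_{i=0}^NX_i^2.
$$

**Theorem 2.** Let $n\ge1$ be an integer with $s_{i,\max}-s_{i,\min}\ge4(N+1)nX_i$ for $i=1,\dots,N$. For every $r\in(0,1]$ and every $\mu$,

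$$
w^{\rm opt}(r)\le w^\infty(r)+K/n.
$$

The bound is attained by a policy for which, with some $\bar y=(\bar u,0,\dots,0)$ and $\bar u\in[0,\alpha]$,

$$
\Big|\sum_{t=t_1}^{t_2}(y_{i,t}-\bar y_i)\Big|\le4(N+1)nX_i\quad\text{for all }t_1\le t_2,\ 0\le i\le N. \tag{5}
$$

*Proof:* See Appendix C.

**Remarks:**

- By Proposition 1.2, the order $1/S$ is tight for every $r$.
- The policy uses $\mu$. It imitates an optimal solution of P2 and, about once in $n$ slots, moves the CG to a freshly drawn output. A move takes $O(1/r)$ slots on average and loses only $O(r)$ per slot. This cancellation removes $r$ from the bound.

### B. Real-Time Algorithm without Statistics

For $T$ slots of outputs $\mathbf g$ and states $\mathbf q$, define the score

$$
\Phi(\mathbf g,\mathbf q)=\min\Big\{\frac1T\sum_{t=1}^Tf(g_t,y_t,q_t)+\frac2V\sum_{i=0}^NX_i\max_{t\le T}\Big|\sum_{\tau\le t}(y_{i,\tau}-\bar y_i)\Big|\Big\}.
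$$

The minimum is over $y_t\in\mathcal Y(q_t)$ and $\bar y=(\bar u,0,\dots,0)$ with $\bar u\in[0,\alpha]$.

Partition the range of $q$ into finitely many cells, and take an output grid whose mesh divides $\rho$. A *schedule* consists of a starting output and, for each $t\le T$, a map from the cells of $q_1,\dots,q_t$ to an output. All outputs lie on the grid and obey (4), so there are finitely many schedules.

> **Algorithm 2.** Repeat the following in frames of $L+T$ slots.
> 1. Choose a schedule with the least total score over past frames.
> 2. Move the CG to its starting output in $L$ slots, and follow the schedule for $T$ slots.
> 3. In every slot, solve P3 with $g_t$ fixed, and update $s_{i,t}$ and $J_t$.
> 4. Score all schedules on the last $T$ states of the frame.

**Theorem 3.** Let $r\in(0,1]$ and $0<V\le V_{\max}$. The length $T$, the cells, and the grid can be chosen from the system data and $V$ so that, for every $\mu$, Algorithm 2 is feasible for P1 and has cost

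$$
w\le w^\infty(r)+2\sqrt{KK'/V}+(B+K'+1)/V.
$$

*Proof:* See Appendix D.

**Remarks:**

- In the test system, Algorithm 2 follows the same bid curve as Algorithm 1. Theorems 1 and 3, with $V=V_{\max}$, show that the best gap of a fixed bid curve is $\Theta(S^{-1/2})$ in the worst case over $r$ and $\mu$. The quadratic Lyapunov function attains this order.
- The number of schedules is very large, so Algorithm 2 serves to establish tightness. The constants are not optimized, and they depend on $N$ less favorably than $B$ does.

### C. Discussion on Multiple CGs

Appendices C and D apply coordinatewise to a vector of CG outputs. Take $L=\lceil1/r_{\min}\rceil$ and replace $\Lambda\rho$ by $\sum_j\Lambda_jr_jg_{j,\max}$. Theorems 2 and 3 then hold with $\Lambda g_{\max}$ replaced by $\sum_j\Lambda_jg_{j,\max}r_j/r_{\min}$. The bounds therefore remain uniform for heterogeneous CGs whose ramping coefficients have bounded ratios.

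## V. Conclusion and Future Work

For i.i.d. states, the ramping term in (1) can be removed by changing the CG rule alone. Uniformly in $r$, the remaining gap is $\Theta(S^{-1/2})$ for fixed bid curves, although finite capacity costs only $\Theta(1/S)$.

The lower bound does not cover bids that are learned from data or that depend on the CG output. Finding a simple rule of that kind with gap $O(1/S)$ is a natural next step. We also leave open the exact gap for each pair $(r,S)$, and the case of CGs with very different ramping coefficients.

## Appendix A: Proof of Proposition 1

In Appendices A and B, $\langle Z\rangle$ denotes the limit of $\frac1T\sum_{t<T}\mathbb E[Z_t]$ along any sequence of horizons on which the finitely many bounded averages in the argument converge. Every feasible policy has $\langle x\rangle=0$.

1\) Let $a=0$, $l_b=2$, and $p_s=0$. Let $p_b=6$ with probability $1/3$ and $p_b=5/2$ otherwise. Holding $g=2$, $u=1$, and $x=0$ costs $6$.

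When $p_b=5/2$, the objective of P3 is strictly increasing in $g$, so $g_t=\max\{g_{t-1}-\rho,0\}$. Otherwise $g_t\le g_{t-1}+\rho$. Hence

$$
\mathbb E[g_t^2]\le\mathbb E[g_{t-1}^2]-\tfrac23\rho\,\mathbb E[g_{t-1}]+\rho^2,
$$

which gives $\langle g\rangle\le3\rho/2=3r$. Since $x\le0$, we have $w\ge3g+p_b(2+x-g)\ge2p_b-3g+6x$. The cost is thus at least $22/3-9r$.

2\) Let $a=2$, $l_b=4$, $p_s=0$, and $p_b=2-\xi$ for a fair sign $\xi$. Then

$$
w\ge p_b(2+x)=2p_b+2x-2+|x-2\xi|,
$$

with equality when $g=0$ and $u=1$. Taking $x=2\xi$ gives $w^\infty\le2$.

With capacity $S$, put $\eta=\langle|x-2\xi|\rangle$. Averaging the increments of $(s_t-S/2)^2$ gives $0\ge-S\eta+4-4\eta$. The cost is therefore at least $2+4/(S+4)$. ∎

## Appendix B: Proof of Theorem 1

Here $\rho=2/k$. Set $\varepsilon=2/k^2$ and $\bar g=1+2/(k+1)$.

**Step 1: The law.** The windows $[\lambda-\varepsilon,\lambda+\varepsilon]$ with $\lambda\in[4,5]\cap(4+3\varepsilon\mathbb Z)$ are disjoint, and there are at least $1/(3\varepsilon)$ of them. Choose one whose preimage under $b$ has length at most $3\varepsilon S$. Let $\theta=\lambda-3\in[1,2]$. For i.i.d. fair signs $\xi_t$, define

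$$
(a,l_b,p_b,p_s)=\begin{cases}(2,\ 2+\bar g,\ \lambda+\varepsilon,\ \lambda-\varepsilon),&\xi_t=1,\\ (0,\ 2,\ 3-\theta,\ 0),&\xi_t=-1.\end{cases}
$$

Let $s^-=\sup\{s:b(s)>\lambda+\varepsilon\}$ and $s^+=\inf\{s:b(s)<\lambda-\varepsilon\}$, taken as $0$ and $S$ respectively for empty sets. Then $0\le s^+-s^-\le3\varepsilon S$.

Below $s^-$, a policy that follows $b$ never discharges, and it charges fully when $\xi_t=1$. Above $s^+$, it never charges, and it discharges fully when $\xi_t=1$. Hence $s_t$ almost surely enters $[s^--2,s^++2]$ and stays there. This interval has length at most $6S/k^2+4$.

**Step 2: The cost.** Put $e_t=x_t-(g_t-\bar g)\mathbf 1\{\xi_t=1\}$. Serving flexible loads cannot lower the cost, so

$$
w_t\ge\begin{cases}\lambda\bar g+\lambda x_t-\theta g_t+\varepsilon|e_t|,&\xi_t=1,\\ 2(3-\theta)+\lambda x_t+\theta g_t+2\theta|e_t|,&\xi_t=-1.\end{cases} \tag{6}
$$

Equality holds if $u_t=1$ and $e_t=0$.

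Write $j_t=g_t/\rho\in[0,k]$ and $j_t=j_{t-1}+\xi_t(1-\omega_t)$, where $\omega_t\in[0,2]$. Let $I_t$ be the segment between $j_t$ and $j_{t-1}+\xi_t$, which has length $\omega_t$. By causality, $\mathbb E[\xi_tg_t]=\rho(1-\mathbb E[\omega_t])$.

We use continuous functions $F$ on $[-1,k+1]$ with slope $F_i$ on $[i,i+1]$, for $i=-1,\dots,k$. On $[0,k]$, the function

$$
\mathcal AF(j)=\tfrac12[F(j+1)+F(j-1)]-F(j)
$$

linearly interpolates the values $(F_i-F_{i-1})/2$ at the integers. Since $F(j_t)=F(j_{t-1}+\xi_t)-\xi_t\int_{I_t}F'$, telescoping gives

$$
\langle\mathcal AF(j)\rangle=\Big\langle\xi\int_IF'\Big\rangle. \tag{7}
$$

Let $h$ have slopes $h_i=(2i+1-k)/(k+1)\in[-1,1]$, and define

$$
\Delta_t=\int_{I_t}(1-\xi_th')\ge0.
$$

As $\mathcal Ah=1/(k+1)$, (7) yields $\langle\omega\rangle=1/(k+1)+\langle\Delta\rangle$. Set $w_0=\lambda\bar g/2+3-\theta-\theta\rho k/(k+1)$. Then (6) gives

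$$
\langle w\rangle\ge w_0+\theta\rho\langle\Delta\rangle+\varepsilon\langle|e|\rangle\ge w_0+\varepsilon\langle k\Delta+|e|\rangle. \tag{8}
$$

**Step 3: A corrected energy state.** Let $\Psi$ have slopes

$$
\Psi_i=\rho(i+1)\Big(\frac{k-i}2-\frac1{k+1}\Big),\quad\text{so that}\quad\Psi_i+\rho=\rho(k-i)\Big(\frac{i+1}2+\frac1{k+1}\Big).
$$

Differencing gives $2\mathcal A\Psi(j)=\bar g-\rho(j+1)$. Using $1+h_i=2(i+1)/(k+1)$ and $1-h_i=2(k-i)/(k+1)$, we also have

$$
|\Psi_i|\le k/2,\qquad|\Psi_i|\le k(1+h_i),\qquad|\Psi_i+\rho|\le k(1-h_i).
$$

Define $z_t=s_t+\Psi(j_{t-1})$ and $H_t=\Psi(j_{t-1})-\Psi(j_{t-1}-1)$. Both are known before $\xi_t$. Substitution gives

$$
z_{t+1}-z_t=\xi_tH_t+R_t,\qquad|R_t|\le k\Delta_t+|e_t|. \tag{9}
$$

Here $R_t=e_t-\int_{I_t}(\Psi'+\rho)$ if $\xi_t=1$, and $R_t=e_t+\int_{I_t}\Psi'$ if $\xi_t=-1$.

With unlimited storage, let $j_t$ be the projection of $j_{t-1}+\xi_t$ onto $[0,k]$, and take $e_t=0$ and $u_t=1$. The per-slot limits hold. Also $\Delta_t=0$, because $\xi_th'=1$ almost everywhere on $I_t$. By (9), $\mathbb E[s_t]$ is bounded, so this policy is feasible for P2. Its cost is $w_0$, and therefore $w^\infty(r)\le w_0$.

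**Step 4: A lower bound on the variance.** Return to a policy that follows $b$. If $\langle\Delta\rangle>1/(2k+2)$, then (8) gives $\langle w\rangle-w_0\ge1/(k(k+1))$, which proves the first inequality of the theorem. Assume otherwise.

Apply (7) with $F_i=\operatorname{sign}(h_i)\min\{|h_i|,1-|h_i|\}$. Then $|\int_{I_t}F'|\le\Delta_t$ and $\mathcal AF\le1/(k+1)$. Since $k\ge16$, we have $\mathcal AF=-1/(k+1)$ outside $[k/8,7k/8]$. The long-run fraction $p$ of slots with $j_t$ in this interval thus satisfies

$$
(2p-1)/(k+1)\ge-\langle\Delta\rangle,
$$

so $p\ge1/4$.

When $j_{t-1}\in[k/8,7k/8]$, the quantity $H_t$ is an average of slopes $\Psi_i$ with $\min\{i+1,k-i\}\ge k/16$. Each such slope is at least $\rho(i+1)(k-i)/4\ge k/64$. Hence $\langle H^2\rangle\ge2^{-14}k^2$.

**Step 5: Conclusion.** By Step 1, $z_t$ eventually stays in a fixed interval of length $Z=6S/k^2+4+k^2/2$. Center $z_t$ at its midpoint and average the increments of $z_t^2$. By (9), $\mathbb E[z_t\xi_tH_t]=0$, and $|H_t|\le k/2$,

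$$
\langle H^2\rangle\le(Z+k)\langle|R|\rangle\le6(S/k^2+k^2)\langle k\Delta+|e|\rangle.
$$

Together with (8) and Step 4, this gives $\langle w\rangle-w_0\ge2^{-16}/(S/k^2+k^2)$.

For the second inequality, apply Theorem 2 with $K=306$ and $n=\lfloor S/16\rfloor\ge S/32$. ∎

## Appendix C: Proof of Theorem 2

Let $d=N+1\ge2$. We first summarize P2 by the law of a single slot.

**Lemma 1.** There is a random vector $(g,q,g^+,y)$ with the following properties:

- $q\sim\mu$ is independent of $g$;
- $g$ and $g^+$ have the same law $\pi$ on $[0,g_{\max}]$;
- $|g^+-g|\le\rho$ and $y\in\mathcal Y(q)$;
- $\mathbb E[y]=\bar y=(\bar u,0,\dots,0)$ with $\bar u\le\alpha$;
- $\mathbb E[f(g^+,y,q)]\le w^\infty(r)$.

*Proof:* Take feasible policies for P2 whose costs tend to $w^\infty(r)$. For the $j$th policy, choose a horizon $T_j\ge j$ at which the averages exceed its cost, and violate the constraints, by at most $1/j$. Consider the law of $(g_{t-1},q_t,g_t,y_t)$ at a uniformly random $t<T_j$. Its first two components are independent, and its two output marginals differ by at most $1/T_j$ in total variation.

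These laws are supported on a fixed compact set on which $f$ is continuous. Any weak limit point has the stated properties. ∎

Define

$$
Y(g,q)=\mathbb E[y\mid g,q],\qquad m(g)=\mathbb E_q[Y(g,q)]-\bar y,\qquad c(g)=\mathbb E_q[f(g,Y(g,q),q)].
$$

Then $|m_i|\le X_i$ and $\int m\,d\pi=0$. Convexity and the Lipschitz bound give

$$
\bar c\triangleq\int c\,d\pi\le w^\infty(r)+\Lambda\rho. \tag{10}
$$

To *play* a probability measure $\nu$, chosen before $q_t$ is seen, means to set the output to $\int g\,d\nu$ and to plan the action $\int Y(g,q_t)\,d\nu\in\mathcal Y(q_t)$. The planned action has conditional mean $\bar y+\int m\,d\nu$. By convexity, the conditional expected cost is at most $\int c\,d\nu$.

The next lemma moves the CG with no net effect on $M=(m,c-\bar c)$.

**Lemma 2.** For $\pi$-almost every $g$ there is a sequence of $\tau(g)$ probability measures, from the point mass $\delta_g$ to $\pi$, such that:

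1. consecutive means differ by at most $\rho$;
2. the integrals of $M$ sum to zero;
3. every partial sum of these integrals, from either end, equals $\vartheta M(g)$ for some $|\vartheta|\le L$.

Moreover, $\int\tau\,d\pi\le(2d+5)L$.

*Proof:* Auerbach's lemma [13, Prop. 1.c.3] states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the span of the $d+1$ components of $M$ in $L^1(\pi)$, and extend the functionals by the Hahn–Banach theorem. We obtain at most $d+1$ pairs of functions with $\int|\varphi_j|\,d\pi=1$, $|\psi_j|\le1$, and

$$
M(g)=\sum_j\varphi_j(g)\int\psi_jM\,d\pi.
$$

Let $\gamma(g)=\sum_j|\varphi_j(g)|$. Let $\kappa_g$ have density $\gamma(g)-\sum_j\varphi_j(g)\psi_j(\cdot)$ with respect to $\pi$. This density lies in $[0,2\gamma(g)]$. Since $\int M\,d\pi=0$, we have $\int M\,d\kappa_g=-M(g)$.

Put $A=1+\lfloor2\gamma(g)\rfloor$. The measure $\frac{L+1}{2LA}\kappa_g$ has mass at most one. Add a multiple of $\pi$ to make it a probability measure $\nu_g$, so that

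$$
\int M\,d\nu_g=-\frac{L+1}{2LA}M(g).
$$

Start at $\delta_g$ and interpolate linearly to $\nu_g$ in $L$ steps. Stay there for $(A-1)L$ further steps, and then interpolate to $\pi$ in $L$ steps. Each step changes the mean by at most $g_{\max}/L\le\rho$.

The total weights on $\delta_g$ and $\nu_g$ are $(L+1)/2$ and $AL$. Their contributions are therefore $\pm\frac{L+1}2M(g)$, which gives properties 2 and 3. Finally, $\tau=1+(A+1)L\le(2\gamma+3)L$ and $\int\gamma\,d\pi\le d+1$. ∎

A *transfer* from $g$ to $g'$ plays the sequence for $g$ and then the reversed sequence for $g'$. By property 2 and (10), its expected cost is at most $w^\infty(r)+\Lambda\rho$ times its length.

**Lemma 3.** There are causal outputs $g_t$ obeying (4), planned actions $y_t^\circ\in\mathcal Y(q_t)$, and vectors $\sigma_t$ determined by the history $\mathcal F_t$ before slot $t$, with the following properties. Let $\zeta_t=y_t^\circ-\bar y-(\sigma_{t+1}-\sigma_t)$. For all $t\ge L$ and all $i$,

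$$
\mathbb E[f(g_t,y_t^\circ,q_t)]\le w^\infty(r)+4(2d+5)\Lambda g_{\max}/n, \tag{11}
$$

$$
|\sigma_{i,t}|\le dnX_i,\qquad\mathbb E\big|\mathbb E[\zeta_{i,t}\mid\mathcal F_t]\big|\le X_i/n,\qquad\mathbb E[\zeta_{i,t}^2]\le3dX_i^2. \tag{12}
$$

*Proof:* The first $L$ slots bring the CG to the required initial output. If $n<L$, then $\rho<g_{\max}/n$, and by (10) it suffices to play $\pi$ forever with $\sigma_t=0$. Assume $n\ge L$.

*Construction.* We proceed in rounds with state $(g,z)$, where $g$ is the last output and $z\in\{1,\dots,n\}^d$.

A round begins with one *regular* slot. We observe $q$, draw $(g^+,y)$ from its conditional law given $(g,q)$ in Lemma 1, output $g^+$, and plan $y$. We then draw a signed coordinate vector $v$, choosing $\pm$ the $i$th one with probability

$$
\frac1{2d}\Big(1\pm\frac{y_i-\bar y_i}{X_i}\Big).
$$

When $g\sim\pi$, each direction has probability $1/(2d)$. Let $\pi_v$ be the law of $g^+$ given $v$ in that case. The laws $\pi_v$ average to $\pi$.

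If $z+v$ lies in the box, the round ends in state $(g^+,z+v)$. Otherwise the move is *blocked*. We then draw $g'\sim\pi_{-v}$, transfer from $g^+$ to $g'$, and end in state $(g',z)$.

*Invariance.* Start a round with $g\sim\pi$ and an independent uniform $z$. Fix a site $z'$ and a direction $v$. If $z'-v$ lies in the box, the move $v$ from that site brings the measure $\pi_v/(2dn^d)$ to $z'$. If not, the move $-v$ from $z'$ is blocked and supplies the same measure. Summing over $v$ shows that the initial law is preserved.

Under this law, a round is blocked with probability $1/n$. Given blocking, $v$ is uniform, so both ends of the transfer have law $\pi$. A round therefore has at most $2(2d+5)L/n$ transfer slots in expectation.

The controller's state at the start of a slot, including its position in a transfer, is a Markov chain. The expected occupation measure of one round, divided by the expected round length, is invariant for this chain. We start from this law. Every per-slot expectation then equals the corresponding expected sum over a round divided by the expected round length, which is at least one.

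*Cost.* The regular slot costs at most $w^\infty(r)$ in expectation. The transfers add at most $\Lambda\rho\cdot2(2d+5)L/n$ per slot. As $\rho L\le2g_{\max}$, (11) follows.

*Flows.* Let $\sigma_{i,t}$ be $dX_i(z_i-(n+1)/2)$ plus the sum of $\int m_i\,d\nu$ over the completed slots of the current transfer. By Lemma 2, this sum returns to zero when the transfer ends, and $|\sigma_{i,t}|\le(dn/2+L)X_i\le dnX_i$.

In a transfer slot, $\zeta_{i,t}$ has conditional mean zero and variance at most $X_i^2$. In a regular slot,

$$
\zeta_{i,t}=y_i-\bar y_i-dX_iv_i\mathbf 1\{\text{not blocked}\}.
$$

We have $\mathbb E[dX_iv_i\mid y]=y_i-\bar y_i$. Also, $v_i\ne0$ with probability $1/d$, and a move is blocked in coordinate $i$ with probability $1/(dn)$. The conditional mean of $\zeta_{i,t}$ thus has expected absolute value at most $X_i/n$. Its second moment is at most $2(1+d)X_i^2\le3dX_i^2$. ∎

It remains to enforce the capacities. Fix $i$, drop it from the subscripts, and put $W=dnX$. Maintain a level $\ell_t\in[-2W,2W]$, where $\ell_{t+1}$ is the projection of $\ell_t+y_t^\circ-\bar y$ onto this interval. Execute $y_t=\bar y+\ell_{t+1}-\ell_t$.

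This action lies between $\bar y$ and $y_t^\circ$. Since $\mathcal Y(q_t)$ is a box containing both vectors, the per-slot limits hold. Property (5) is immediate and implies (2). For a storage unit, identify $[-2W,2W]$ with a subinterval of its energy range containing its initial state. This gives (3).

Let $o_t=|y_t-y_t^\circ|$ and $E_t=\ell_t-\sigma_t$, so that $|E_t|\le3W$. If $o_t>0$, then $|E_{t+1}|\ge W$ and $|E_t+\zeta_t|=|E_{t+1}|+o_t$. In all cases,

$$
E_{t+1}^2\le(E_t+\zeta_t)^2-2Wo_t.
$$

By (12), the long-run mean of $o_t$ is at most $(6WX/n+3dX^2)/(2W)\le5X/n$. The projections therefore add at most $5\sum_iP_iX_i/n$ to (11). Since $4(2d+5)=8N+28$, the theorem follows. ∎

## Appendix D: Proof of Theorem 3

*Feasibility.* The threshold argument of [1] applies for any imposed $g_t$. If $s_{i,t}<s_{i,\min}-x_{i,\min}$, the objective of P3 is strictly decreasing in $x_i$, so the unit does not discharge. If $s_{i,t}>s_{i,\max}-x_{i,\max}$, it is strictly increasing, so the unit does not charge. Hence (3) holds.

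Likewise, $u_t=0$ whenever $J_t>VP_0$. Thus $J_t\le VP_0+1$, which implies (2).

*Drift.* Put $\Theta_{0,t}=J_t$ and $\Theta_{i,t}=s_{i,t}-\beta_i$. Then $|\Theta_{i,t+1}-\Theta_{i,t}|\le X_i$. Also $|\Theta_{i,t}|\le T_0X_i$ for some $T_0$ determined by the system data and $V$. Expanding the squares and using optimality in P3 gives, on every sample path,

$$
\tfrac12\|\Theta_{t+1}\|^2-\tfrac12\|\Theta_t\|^2+Vw_t\le B+Vf(g_t,y_t,q_t)+\Theta_t\cdot(y_t-\bar y)
$$

for any comparison action $y_t\in\mathcal Y(q_t)$ and any $\bar u\le\alpha$. Summation by parts over $T\ge T_0$ slots gives

$$
\sum_{t=1}^T\Theta_{i,t}(y_{i,t}-\bar y_i)\le2TX_i\max_{t\le T}\Big|\sum_{\tau\le t}(y_{i,\tau}-\bar y_i)\Big|.
$$

Set $\eta=1/(3V)$. Both $\|\Theta_t\|$ and the cost of the first $L$ slots of a frame are bounded independently of $T$ and $\mu$. We can therefore fix $T$ so that the average cost of each frame is at most

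$$
\Phi(\mathbf g,\mathbf q)+B/V+\eta. \tag{13}
$$

*A good schedule exists.* Let $n=\lceil\sqrt{KV/K'}\rceil$, and consider the policy of Theorem 2 with fictitious storage of the required size. On some block of $T$ slots, its expected average cost is at most $w^\infty(r)+K/n+\eta$. By (5), its outputs on that block satisfy

$$
\mathbb E[\Phi]\le w^\infty(r)+K/n+K'n/V+\eta. \tag{14}
$$

These outputs are causal functions of the states in the block and of an independent random seed, which includes the earlier history.

The score $\Phi$ minimizes a continuous function over a box that varies continuously with $\mathbf q$. It is therefore uniformly continuous on its compact domain. Choose the cells and the grid so that moving each state within its cell, and rounding each output down to the grid, changes $\Phi$ by at most $\eta$. This choice does not involve $\mu$.

Given the cell of $q_t$, draw $\tilde q_t$ from $\mu$ conditioned on that cell. Feed the states $\tilde q_t$, which are i.i.d. with law $\mu$, to the block policy, and round its outputs down. Rounding preserves (4) because the mesh divides $\rho$. For each value of the auxiliary randomness, this procedure is a schedule, where we hold the output after a cell of probability zero. Hence some schedule satisfies (14) with $2\eta$ in place of $\eta$.

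*Learning.* The states of different frames are i.i.d., and there are finitely many schedules. By the strong law of large numbers, Algorithm 2 eventually chooses only schedules that minimize $\mathbb E[\Phi]$. Its choice is independent of the states in the current frame. Bounded convergence and (13) give

$$
w\le w^\infty(r)+\frac Kn+\frac{K'n}V+\frac BV+3\eta\le w^\infty(r)+2\sqrt{\frac{KK'}V}+\frac{B+K'+1}V.\qquad∎
$$
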